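\documentclass[conference, letterpaper]{IEEEtran}

\usepackage{mathtools, amssymb}
    \DeclareMathOperator*\Prob{Prob}
    \newcommand\E{\mathbb E}
    \newcommand\F{\mathbb F}
    \newcommand\RM{\mathcal R}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}

\usepackage[colorlinks, allcolors=blue]{hyperref}

\begin{document}

\title{Sampling with Few Restarts: Exact Decoding of \\
       Trimmed Polar Codes in Expected $O(N \log N)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
    The successive cancellation sampling decoder of Wang and Guruswami
    draws polar codewords from the exact posterior, but it can restart
    exponentially many times.  We show that exactness need not be
    expensive.  Fix a noisy binary memoryless symmetric channel and any
    rate below capacity, and \emph{trim} Ar\i kan's code by freezing
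    $o(N)$ more bits.  For the trimmed code, we give a
    maximum-likelihood decoder and a posterior sampler that are exact on
    every channel output and use $O(N \log N)$ arithmetic operations on
    average.  The same bound holds for printing the optimal list, of any
    size up to $2^{N^{1-\varepsilon}}$, if the clock stops when the
    transmitted codeword appears.  All three results allow a CRC of
    $N^{1-\varepsilon}$ bits, which can lower the error probability to
    $2^{-N^{1-\varepsilon-o(1)}}$.
\end{abstract}

\section{Introduction}

    Polar codes achieve capacity under \emph{successive cancellation}
    (SC), which takes $O(N \log N)$ time \cite{Ari09}.  SC is not
    optimal, because it ignores the frozen bits that lie ahead.  The
    \emph{SC list} (SCL) decoder \cite{TaV15} recovers much of the loss
    in practice.  To understand lists in theory, Wang and Guruswami
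    \cite{WaG24} proposed the \emph{SC sampling} (SCS) decoder, in which
    $a$ independent agents draw codewords from the posterior.  They
    proved that its error probability is within $\ell/ae$ of that of the
    best list of size $\ell$.  They did not bound its running time.
    This leaves a basic question: what does it cost to sample the
    posterior, or to maximize it, \emph{exactly}?

    Earlier answers are of three kinds.  First, SCL is a
    maximum-likelihood (ML) decoder if the list is large enough, but the
    known sufficient sizes are exponential \cite{FVY21},
    \cite[Lemma~1]{CoP22}.  Second, ordered searches \cite{YuC21} and
    optimality tests \cite{HWH26} are seen to work well in simulations
    of short codes at low noise.  Third, there are theorems for expander
    codes.  Feldman and Stein \cite{FeS05} reach capacity with a decoder
    that either certifies an ML codeword or gives up.  Xu and Hassibi
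    \cite{XuH07} obtain exact ML decoding in expected polynomial time by
    trying all $2^{RN}$ codewords whenever a certificate fails.  For
    that, failures must have probability about $2^{-RN}$ or less, which
    is impossible near capacity.

    The obstacle is an old one: bad noise is rare, but its cost grows
    faster than its probability shrinks.  The same effect stops
    sequential decoding at the cutoff rate \cite{JaB67}.

    We remove the obstacle in two steps.  For typical noise, we enclose
    the posterior in an envelope so tight that a rejection sampler
    seldom restarts.  For bad noise, we show that the code has a small
    trellis on \emph{every} set of blocks that the noise might have
    damaged.  The cost of a bad event then grows much more slowly than
    its probability shrinks.

    To state the result, let $W$ be a binary memoryless symmetric (BMS)
    channel.  A channel $V$ is \emph{more capable} than $W$ if it
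    conveys at least as much mutual information for every input
    distribution; $V = W$ is an example.  By a \emph{CRC} we mean any
    set of additional linear checks that can be verified together in
    $O(N \log N)$ time.\footnote{An actual cyclic redundancy check
    qualifies, by FFT-based polynomial division.}  As is usual for SC,
    the code is built in advance, and time counts operations on real
    numbers and machine words.  Taking a power or drawing a uniform real
    is one operation.

    \begin{theorem}                                     \label{thm:main}
        Fix $W$, $R$, and $\varepsilon$ with $0 < R < I(W) < 1$ and $0 <
        \varepsilon < 1$.  For $N = 2^n$, let $\mathcal A$ be the
        $\lfloor RN \rfloor$ indices with the smallest Bhattacharyya
        parameters.  There is a set $\mathcal I \subseteq \mathcal A$
        with $|\mathcal A \setminus \mathcal I| = o(N)$ that has the
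        following property.

        Take the polar code with information set $\mathcal I$, with an
        optional CRC of at most $N^{1-\varepsilon}$ bits.  Send any
        codeword over a known BMS channel $V$ that is more capable than
        $W$.  Let $f$ be the posterior under the uniform prior on
        codewords.  There are algorithms that, for every possible
        channel output,
        \begin{itemize}
            \item[(a)] find a codeword that maximizes $f$;
            \item[(b)] draw a codeword with probability exactly
                proportional to $f^\beta$, for any given $\beta
                \geqslant 1$;
            \item[(c)] print the $\ell$ most probable codewords in
                order, omitting those with $f = 0$, for any given $\ell
                \leqslant 2^{N^{1-\varepsilon}}$.
        \end{itemize}
        Let $T$ be the running time, where in (c) the clock stops early
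        if the transmitted codeword is printed.  Then
        \[ \E[T^q] = O\bigl( (N \log N)^q \bigr) \]
        for every fixed $q \geqslant 1$.
    \end{theorem}

    \begin{proposition}                                \label{pro:error}
        In Theorem~\ref{thm:main}, the ML decoder errs with probability
        at most $2^{-N^{1/2-o(1)}}$.  With a CRC taken from a BCH code,
        it errs with probability at most $2^{-N^{1-\varepsilon-o(1)}}$.
    \end{proposition}

    For trimmed codes, part (b) implements the $a$ agents of
    \cite{WaG24} in expected time $O(aN \log N)$.  Part (c) removes the
    term $\ell/ae$ for a receiver who can recognize the correct message.
    Part (a) is at least as reliable as CRC-aided SCL with any list
    size.  Moreover, the binary symmetric channel (BSC) is the least
    capable BMS channel of its capacity \cite{GNSW13}.  So if $W$ is a
    BSC, one set $\mathcal I$ serves all BMS channels with $I(V)
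    \geqslant I(W)$.

    Convolutional codes of logarithmic memory have polynomial-time ML
    decoders, but their error probability is only polynomially small.
    We know of no earlier codes, polar or not, that combine a
    superpolynomially small error probability with exact ML decoding in
    expected polynomial time at all rates below the capacity of a BSC.

    \smallskip\noindent
    \textbf{Organization:}
    Section~\ref{sec:trim} counts the restarts of SCS and defines
    $\mathcal I$.  Section~\ref{sec:easy} handles typical outputs.
    Section~\ref{sec:rm} builds the trellises.  Section~\ref{sec:hard}
    handles the other outputs and finishes the proofs.  Logarithms are
    base $2$, and $N$ is large throughout.

\section{Trimming the Tree}                             \label{sec:trim}

\subsection{Polar codes and Reed--Muller codes}

    Index the rows of
    $\bigl[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr]^{\otimes n}$
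    by strings $i \in \{0, 1\}^n$, and write $|\cdot|$ for Hamming
    weight.  A polar code is the span of the rows in its information
    set.  The synthetic channel $W_i$ is obtained by reading $i$ from
    left to right, applying the minus transform for $0$ and the plus
    transform for $1$.  We use these facts from \cite{Ari09}:
    \begin{gather}
        I(W^-) + I(W^+) = 2I(W), \quad 1 - I(W) \leqslant Z(W),
        \label{for:I}
        \\ Z(W^+) = Z(W)^2, \quad Z(W) \leqslant Z(W^-) \leqslant 2Z(W).
        \label{for:Z}
    \end{gather}
    We also use that the fraction of $i$ with $Z(W_i) \leqslant
    2^{-N^{1/3}}$ tends to $I(W)$ \cite{ArT09}.

    Let $\RM(\nu, w)$ be the span of the rows $i \in \{0, 1\}^\nu$ with
    $|i| \geqslant w$.  This is the Reed--Muller code of length $2^\nu$
    and minimum distance $2^w$.  Equivalently, it consists of the
    functions $\F_2^\nu \to \F_2$ that are orthogonal to all polynomials
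    of degree less than $w$.

\subsection{How often does SCS restart?}

    An SCS agent draws the bits $U_1^N$ one at a time from their
    posterior under the uniform prior on $\{0, 1\}^N$.  The agent starts
    over whenever a frozen bit comes out wrong.

    \begin{proposition}
        If all transition probabilities of $W$ are positive, an SCS
        agent for a code of dimension $K$ makes $2^{N-K}$ attempts on
        average.
    \end{proposition}

    \begin{IEEEproof}
        Given the output $y$, an attempt succeeds with probability
        $\alpha(y) \coloneqq \Prob(\text{frozen bits are } 0 \mid y)$.
        Let $\pi(y)$ be the output density when all $N$ bits are
        uniform.  By Bayes' rule, the output density of a random
        codeword is $2^{N-K} \alpha(y) \pi(y)$.  Integrating
        $1/\alpha(y)$ against it gives $2^{N-K}$.
    \end{IEEEproof}

    It is suggested in \cite{WaG24} that frozen bits whose two branches
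    are almost equally likely need not cause restarts.  That shortcut is
    an approximation, so we take another route.

\subsection{The trimmed code}

    Cut each index into four segments $i = (i_0, i_1, i_2, i_3)$.  The
    first three have lengths
    \[
        n_0 \coloneqq \lfloor \log\log n \rfloor, \quad
        n_1 \coloneqq 8n_0, \quad
        n_2 \coloneqq \lceil 4 \log n \rceil,
    \]
    and $n_3$ is what remains.  Put $M_t \coloneqq 2^{n_t}$ and $m
    \coloneqq M_0 M_1 M_2$.  For $t = 1, 2$, put $w_t \coloneqq \lceil
    n_t/2 - n_t^{2/3} \rceil$.  Call $i$ \emph{admissible} if
    \begin{equation}
        Z(W_{i_0}) \leqslant 2^{-M_0^{1/3}}, \quad
        |i_1| \geqslant w_1, \quad |i_2| \geqslant w_2.
        \label{for:tests}
    \end{equation}
    The set $\mathcal I$ consists of the admissible members of $\mathcal
    A$.  Let $C$ be the polar code with information set $\mathcal I$.
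    Let $C' \subseteq C$ be the codewords that pass the CRC, and let $r
    \geqslant 0$ be the number of CRC bits.

    Let $w_3$ be the least $|i_3|$ over $i \in \mathcal I$, and put $d_t
    \coloneqq 2^{w_t}$ for $t = 1, 2, 3$.  The sizes to remember are
    \begin{equation}
        \begin{gathered}
            \tfrac12 \log n < M_0 \leqslant \log n, \qquad
            m = n^{4+o(1)},
            \\ d_1 = M_0^{4-o(1)}, \qquad d_2 = n^{2-o(1)}.
        \end{gathered}
        \label{for:sizes}
    \end{equation}
    Finally, let $B_0$ be the polar code of length $M_0$ spanned by the
    rows $i_0$ that pass the first test in \eqref{for:tests}, and let
    \[ B_t \coloneqq B_{t-1} \otimes \RM(n_t, w_t), \quad t = 1, 2, 3. \]

    It is known that the polar rule resembles the Reed--Muller rule
    after the first few transforms \cite{HMTU13}.  We need the following
    form of this fact.

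    \begin{lemma}                                   \label{lem:sandwich}
        We have $|\mathcal A \setminus \mathcal I| = o(N)$ and $w_3
        \geqslant n/2 - O(\sqrt n)$.  For some $g = O(\log n)$,
        \[ B_2 \otimes \RM(n_3, w_3 + g) \subseteq C \subseteq B_3. \]
    \end{lemma}

    \begin{IEEEproof}
        A fraction $I(W) + o(1)$ of the strings $i_0$ pass the first
        test, and their capacities tend to $1$.  By \eqref{for:I}, the
        indices $i$ that fail this test have total capacity $o(N)$.
        Since $R < I(W)$, every member of $\mathcal A$ has capacity $1 -
        o(1)$, so only $o(N)$ members fail.  By Chebyshev's inequality,
        only $o(N)$ indices fail the other two tests.  This proves the
        first claim.

        Put $\zeta \coloneqq -\log Z$.  By \eqref{for:Z}, applying a
        string $v$ of length $\nu$ turns $\zeta$ into a number between
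        $2^{|v|} (\zeta - \nu)$ and $2^{|v|} \zeta$.  By
        \eqref{for:sizes}, we have $M_0^{1/3} \geqslant n_1 + 1$, $d_1
        \geqslant n_2 + 1$, and $d_2 \geqslant n_3 + 1$.  Going through
        the segments in turn, we find that every admissible $i$
        satisfies
        \[
            2^{|i_3|} \leqslant \zeta(W_i)
            \leqslant 2^{|i_3|} m \zeta(W).
        \]
        Let $g$ be the least integer with $2^g > m \zeta(W)$.  An
        admissible $i$ with $|i_3| \geqslant w_3 + g$ then has a
        strictly smaller $Z$ than the member of $\mathcal I$ that
        attains $w_3$.  So it belongs to $\mathcal I$.  This proves the
        left inclusion, and the right one holds by definition.

        The left inclusion and $|\mathcal I| \leqslant RN$ show that at
        most a fraction $R/I(W) + o(1)$ of the strings $i_3$ have weight
        $w_3 + g$ or more.  As $R/I(W) < 1$, Chebyshev's inequality
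        gives $w_3 + g \geqslant n_3/2 - O(\sqrt n)$.
    \end{IEEEproof}

    Cut the labels of the coordinates into the same four segments.  A
    \emph{level-$t$ block} is a set of $M_0 \dotsm M_t$ coordinates
    obtained by fixing the segments after the $t$th.  For $t \geqslant
    1$, it consists of $M_t$ blocks of level $t - 1$, its
    \emph{children}.  A word of $B_t$ restricts to a word of $B_{t-1}$
    on each child.  A nonzero word of $B_t$ is nonzero on at least $d_t$
    children.

\section{Easy Outputs}                                  \label{sec:easy}

    Let $X \in C'$ be the transmitted codeword and $y$ the output.
    Write $P(x) \coloneqq \prod_k V(y_k \mid x_k)$ for the likelihood of
    any word $x$.  On $C'$, the posterior $f$ is proportional to $P$.

\subsection{An envelope for the posterior}

    Let $\hat x \in C'$ be a guess with $P(\hat x) > 0$.  For a binary
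    pattern $z$ on a block, put
    \[
        \lambda(z) \coloneqq \prod_{k\colon z_k = 1}
        \frac{V(y_k \mid \hat x_k + 1)}{V(y_k \mid \hat x_k)}.
    \]
    We attach to every block a measure $\mu$ on its patterns, and we
    call the total mass $\xi$.  On level $0$, let $\mu(z) \coloneqq
    \lambda(z)$ for nonzero $z \in B_0$, and let $\mu(z) \coloneqq 0$
    otherwise.  On level $t \geqslant 1$, let
    \begin{equation}
        \begin{aligned}
            \mu(z) &\coloneqq 2^{-d_t}
            \prod_j \bigl( \delta(z_j) + 4\mu_j(z_j) \bigr),
            \\ \xi &= 2^{-d_t} \prod_j (1 + 4\xi_j).
        \end{aligned}
        \label{for:envelope}
    \end{equation}
    Here $j$ runs over the children and $\delta$ is the unit mass at the
    zero pattern.

    \begin{lemma}                                   \label{lem:envelope}
        Let $t \geqslant 1$.  If $z \in B_t$ is nonzero on exactly $s
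        \geqslant 1$ children, then $\mu(z) \geqslant 2^s \lambda(z)$.
    \end{lemma}

    \begin{IEEEproof}
        By induction, $\mu_j(z_j) \geqslant \lambda(z_j)$ whenever $z_j
        \neq 0$.  The other children contribute factors of at least $1$.
        Hence $\mu(z) \geqslant 2^{-d_t} 4^s \lambda(z)$, and $s
        \geqslant d_t$.
    \end{IEEEproof}

\subsection{How heavy is the envelope?}

    In this subsection the guess is $\hat x = X$.  By symmetry, the
    ratios in $\lambda$ are then iid with mean at most $1$, and their
    law does not depend on $X$.  We measure how bad the noise is by
    \[ \Pi \coloneqq \prod_j (1 + 4\xi_j) \geqslant 1, \]
    where $j$ runs over the level-$2$ blocks.  The mass on level $3$ is
    $2^{-d_3} \Pi$.  In the manner of Gallager \cite{Gal65}, we bound a
    fractional moment.  Put $\theta \coloneqq 1/M_0$ and $h \coloneqq
    M_0 2^{-M_0^{1/3}}$.

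    \begin{lemma}                                     \label{lem:moment}
        On level $0$, $\E \log(1 + \xi) \leqslant h$.  Moreover, $\E
        \Pi^\theta \leqslant e$.
    \end{lemma}

    \begin{IEEEproof}
        On level $0$, the number $1/(1 + \xi)$ is the posterior
        probability of the true word under the uniform prior on $B_0$.
        So $\E \log(1 + \xi)$ is the entropy of a uniform word of $B_0$
        given the output.  Over $W$, the chain rule and \eqref{for:I}
        bound this entropy by $\sum Z(W_{i_0}) \leqslant h$, where the
        sum is over the rows of $B_0$.  Now replace the copies of $W$ by
        $V$ one at a time.  Conditioning on the other outputs shows that
        no replacement decreases the mutual information.  This proves
        the first claim.

        Since $\log(1 + u) \geqslant u$ on $[0, 1]$, Markov's inequality
        gives $\Prob(\xi > \sqrt h) \leqslant \sqrt h$.  Also $\E(1 +
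        4\xi) \leqslant 2^{M_0+2}$, so Jensen's inequality gives $\E(1 +
        4\xi)^{2\theta} \leqslant 16$.  By Cauchy--Schwarz,
        \[
            \E(1 + 4\xi)^\theta \leqslant 1 + 4h^{1/2} + 4h^{1/4}
            \leqslant 1 + 1/M_1.
        \]

        Suppose that $\E(1 + 4\xi)^\theta \leqslant 1 + 1/M_t$ on level
        $t - 1$.  The $M_t$ children are independent, so
        \begin{equation}
            \E \prod_j (1 + 4\xi_j)^\theta \leqslant e.
            \label{ine:product}
        \end{equation}
        On level $t$, it follows that
        \[
            \E(1 + 4\xi)^\theta \leqslant 1 + 4\E\xi^\theta
            \leqslant 1 + 4e \, 2^{-\theta d_t}.
        \]
        For $t = 1, 2$, this is at most $1 + 1/M_{t+1}$.  Indeed,
        $\theta d_1 = M_0^{3-o(1)}$ while $n_2 = O(M_0)$, and $\theta
        d_2 = n^{2-o(1)}$ while $n_3 \leqslant n$.  So
        \eqref{ine:product} holds for $t = 3$.
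    \end{IEEEproof}

\subsection{An agent who seldom restarts}

    We make the guess as Elias did for iterated products \cite{Eli54}.
    First, ML-decode each level-$0$ block by trying all of $B_0$.  As
    $|B_0| \leqslant 2^{M_0} \leqslant n$, this takes $O(Nn)$ time.
    Then go through the levels $t = 1, 2, 3$.  In a level-$t$ block, the
    bits at a common position of the children should form a word of
    $\RM(n_t, w_t)$.  Decode each such word with the recursive decoder,
    which corrects fewer than $d_t/2$ errors in $O(M_t n_t)$ time
    \cite{ScB95}.  Call the result $\hat x$.

    We say that $y$ is \emph{easy} if $\hat x \in C'$, $P(\hat x) > 0$,
    and the level-$3$ envelope around $\hat x$ has mass $\xi < 1$.  This
    can be tested in $O(N \log N)$ time.  Let $\mathcal E$ be the event
    that $\hat x \neq X$ or $y$ is not easy.

    \begin{lemma}                                       \label{lem:easy}
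        We have $\Prob(\mathcal E) \leqslant 2^{-N^{1/2-o(1)}}$.  If $y$
        is easy, then $\hat x$ is the unique ML codeword, and the law
        proportional to $f^\beta$ has a rejection sampler whose attempts
        take $O(N \log N)$ time and succeed with probability at least
        $1/(1 + \xi) > 1/2$.
    \end{lemma}

    \begin{IEEEproof}
        Let $\epsilon_t$ be the largest probability that a level-$t$
        block is decoded wrongly.  An error on level $0$ requires mass
        at least $1$ around the true word, so $\epsilon_0 \leqslant h$
        by Lemma~\ref{lem:moment}.  An error on level $t$ requires
        $d_t/2$ wrong children.  By \eqref{for:sizes} and induction,
        $M_t \epsilon_{t-1} \leqslant 1/2$ and
        \[
            \epsilon_t \leqslant (M_t \epsilon_{t-1})^{d_t/2}
            \leqslant 2^{-d_t/2}.
        \]
        Therefore
        \[
            \Prob(\mathcal E)
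            \leqslant \epsilon_3 + \Prob(\Pi \geqslant 2^{d_3})
            \leqslant 2^{-d_3/2} + e \, 2^{-\theta d_3},
        \]
        and $\theta d_3 \geqslant N^{1/2-o(1)}$ by
        Lemma~\ref{lem:sandwich}.

        Now let $y$ be easy.  By Lemma~\ref{lem:envelope}, every nonzero
        $z \in C'$ has $\lambda(z) \leqslant \mu(z) < 1$.  So $\hat x$
        is the unique ML codeword, and $\lambda(z)^\beta \leqslant
        \mu(z)$.  The agent draws $z$ from $(\delta + \mu)/(1 + \xi)$.
        If $z \in C'$, the agent reports $\hat x + z$ with probability
        \[ \frac{\lambda(z)^\beta}{\delta(z) + \mu(z)} \leqslant 1. \]
        In all other cases the agent restarts.  One attempt reports the
        codeword $\hat x + z$ with probability $\lambda(z)^\beta / (1 +
        \xi)$.  This is proportional to $f(\hat x + z)^\beta$, and it
        equals $1/(1 + \xi)$ at $z = 0$.  By the product form
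        \eqref{for:envelope}, we can sample $\mu$ from the top down and
        evaluate it from the bottom up in $O(Nn)$ time.
    \end{IEEEproof}

    Trying all codewords on $\mathcal E$ would cost about $2^{RN}$, far
    more than $1/\Prob(\mathcal E)$ is known to pay for.  The next two
    sections give a cheaper method.

\section{Small Trellises Everywhere}                      \label{sec:rm}

    We need two facts about Reed--Muller codes.

\subsection{Light words are few}

    The first fact uses an idea of Kaufman, Lovett, and Porat
    \cite{KLP12}: a light codeword is the majority vote of a few simpler
    ones.

    \begin{lemma}                                      \label{lem:light}
        Fix $0 < \gamma < 1$ and let $w \geqslant (1/2 - o(1)) \nu$.
        There is a constant $c > 0$ such that, for large $\nu$ and all
        $0 \leqslant \omega \leqslant 2^{\gamma\nu}$,
        \[
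            \log \#\{ z \in \RM(\nu, w) : |z| \leqslant \omega \}
            \leqslant \omega \, 2^{-c\nu}.
        \]
    \end{lemma}

    \begin{IEEEproof}
        If $\omega < 2^w$, only $z = 0$ is counted.  Otherwise put $\nu'
        \coloneqq \lceil \log\omega \rceil + 2$.  For a linear map
        $\phi\colon \F_2^\nu \to \F_2^{\nu'}$, define the \emph{fold}
        \[ z^\phi(u) \coloneqq \sum_{v\colon \phi(v) = u} z(v) \in \F_2. \]
        Composing with $\phi$ does not raise the degree of a polynomial,
        so $z^\phi \in \RM(\nu', w)$.  Since $w - \nu'/2 = \Omega(\nu)$,
        Hoeffding's inequality shows that this code has dimension at
        most $8\omega \, 2^{-\Omega(\nu)}$.

        We have $z^\phi(\phi(v)) = z(v)$ unless some other point in the
        support of $z$ has the same image as $v$.  For a random $\phi$,
        that happens with probability at most $\omega 2^{-\nu'}
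        \leqslant 1/4$.  Take $8\nu$ independent maps.  For a given $v$,
        half or more of them fail with probability at most $e^{-\nu} <
        2^{-\nu}$.  So for some choice of maps, the majority is right at
        every $v$.

        Hence $z$ is determined by $8\nu$ maps and $8\nu$ folds.  These
        take $O(\nu^3) + 64 \nu \omega \, 2^{-\Omega(\nu)}$ bits to
        describe.  As $\omega \geqslant 2^w$, the total is $\omega \,
        2^{-\Omega(\nu)}$.
    \end{IEEEproof}

\subsection{Doubling the distance is cheap}

    For $S \subseteq \F_2^\nu$, let $\RM_S(w)$ be the words of $\RM(\nu,
    w)$ that vanish outside $S$.  The second fact holds for every $S$.
    Its proof uses standard monomials, as in the Hilbert function bound
    of Nie and Wang \cite{NiW15}.

    \begin{lemma}                                     \label{lem:double}
        If $w \geqslant \nu/2 - O(\sqrt\nu)$, then
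        \[ \dim\RM_S(w) - \dim\RM_S(w + 1) = O(|S|/\sqrt\nu). \]
    \end{lemma}

    \begin{IEEEproof}
        We may assume $w \leqslant \nu$.  Order the multilinear
        monomials by degree and then lexicographically.  Call one
        \emph{standard} if, as a function on $S$, it is not a sum of
        smaller ones.  Let $\sigma_v$ count the standard monomials of
        degree $v$.  Those of degree less than $w$ form a basis of the
        parity checks of $\RM_S(w)$ on $S$.  So the difference in the
        lemma is $\sigma_w$, and $\sum_v \sigma_v = |S|$.

        Multiplying a relation by a new variable shows that multiples of
        a nonstandard monomial are nonstandard.  Thus divisors of
        standard monomials are standard, and double counting gives $v
        \sigma_v \leqslant (\nu - v + 1) \sigma_{v-1}$.  In other words,
        $\sigma_v / \binom\nu v$ is nonincreasing.  Hence
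        \[
            |S| \geqslant \sum_{v \leqslant w} \sigma_v
            \geqslant \frac{\sigma_w}{\binom\nu w}
            \sum_{v \leqslant w} \binom\nu v.
        \]
        The last sum is $\Omega(2^\nu)$ by the central limit theorem,
        and $\binom\nu w \leqslant 2^\nu/\sqrt\nu$.
    \end{IEEEproof}

\subsection{A trellis for every set of blocks}

    From now on, \emph{block} means a level-$2$ block.  There are $M_3$
    blocks, each of length $m$.  Put $H \coloneqq \lceil m^{0.9}
    \rceil$.  By a \emph{trellis} we mean a directed acyclic graph whose
    edges assign values to whole blocks, so that every source-to-sink
    path assigns every block exactly once.

    \begin{lemma}                                    \label{lem:trellis}
        Let $S$ be any set of $s$ blocks, and prescribe the values of
        the other blocks.  In $2^{O(m+Hs)}$ time, we can build a trellis
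        whose paths spell the codewords of $C'$ with these values, each
        exactly once.
    \end{lemma}

    \begin{IEEEproof}
        Let $C_S$ be the words of $C$ that vanish outside $S$.  The
        words of $C$ with the prescribed values, if there are any, form
        a coset of $C_S$.  Linear algebra costs $N^{O(1)} \leqslant
        2^{O(m)}$.

        Suppose first that $s < r$.  Every word of $C_S$ has weight at
        most $ms \leqslant N^{1-\varepsilon/2}$, and $C \subseteq \RM(n,
        w_3)$.  By Lemma~\ref{lem:light}, $\log|C_S| \leqslant
        msN^{-c} \leqslant s$.  So we list the coset and give each word
        that passes the CRC its own path.

        Now suppose that $s \geqslant r$, and regard $S$ as a subset of
        $\F_2^{n_3}$.  A uniformly random linear functional splits a set
        of $u$ points into two parts whose sizes differ by $\sqrt u$ in
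        root mean square.  So if $u \geqslant 4$, some functional leaves
        at most $3u/4$ points on each side, and we can find it by trying
        them all.  Split $S$ repeatedly until all pieces $S_1, S_2,
        \dotsc$ have size at most $\max(3, s/n)$.  Each piece is the
        intersection of $S$ with an affine subspace of codimension at
        most $g' \coloneqq \lceil \log_{4/3} n \rceil$.

        The indicator of such a subspace has degree at most $g'$.  So
        multiplying by it maps $\RM_S(w + g')$ into $\RM_{S_i}(w)$.  Put
        $D \coloneqq \bigoplus_i C_{S_i}$.  By
        Lemma~\ref{lem:sandwich},
        \[
            B_2 \otimes \RM_S(w_3 + g + g') \subseteq D
            \subseteq C_S \subseteq B_2 \otimes \RM_S(w_3).
        \]
        By Lemma~\ref{lem:double} and \eqref{for:sizes}, the codimension
        of $D$ in $C_S$ is at most
        \[
            m (g + g') \cdot O(s/\sqrt n) \leqslant m^{7/8+o(1)} s
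            \leqslant Hs.
        \]

        Thus our coset of $C_S$ is a union of at most $2^{Hs}$ cosets of
        $D$.  Within one of these, the values on different pieces are
        chosen independently.  Each piece has at most $2^{m|S_i|}
        \leqslant 2^{3m+Hs}$ choices.  Give each coset of $D$ a trellis
        that first assigns the prescribed blocks and then assigns one
        piece at a time.  Its state is the partial syndrome of the CRC,
        which takes at most $2^r \leqslant 2^s$ values and must end at
        zero.  Join these trellises in parallel.
    \end{IEEEproof}

    Taking $S$ to be everything gives a trellis of size $2^{o(N)}$ for
    $C$.  The untrimmed code is a union of $2^{o(N)}$ translates of $C$,
    so it too can be ML-decoded in $2^{o(N)}$ time, even in the worst
    case.

\section{Hard Outputs}                                  \label{sec:hard}

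    We do not know which blocks the noise has damaged.  So we give every
    word a price and search the cheap words first.

\subsection{Put a price on every word}

    In each block $j$, sort the words $b \in B_2$ by decreasing
    likelihood $P_j(b)$.  The word of rank $\rho$ gets the price $p_j(b)
    \coloneqq p(\rho)$, where
    \[
        p(1) \coloneqq 0, \quad
        p(\rho) \coloneqq \min(H,\, n + 2\lceil \log\rho \rceil)
        \text{ for } \rho \geqslant 2.
    \]
    Let $\mathcal B \supseteq C'$ be the set of words that lie in $B_2$
    on every block.  The price of $x \in \mathcal B$ is $\sum_j
    p_j(x_j)$.

    \begin{lemma}                                      \label{lem:cheap}
        A trellis that spells each codeword of $C'$ of price at most $k$
        exactly once, and nothing else, can be built in $2^{O(m+k)}$
        time.
    \end{lemma}

    \begin{IEEEproof}
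        A \emph{box} specifies, for each block, either one word of price
        less than $H$ or the symbol ``free,'' which stands for all words
        of price $H$.  The boxes partition $\mathcal B$, and the price
        is constant on each.  The number of boxes of price at most $k$
        is at most
        \[
            2^k \Bigl( 1 + \sum_{\rho \geqslant 2} \frac1{N\rho^2}
            + 2^{-H} \Bigr)^{M_3}
            \leqslant 2^k \Bigl( 1 + \frac2N \Bigr)^N = O(2^k).
        \]
        List them by depth-first search.  Each has $s \leqslant k/H$
        free blocks.  Apply Lemma~\ref{lem:trellis} to each, delete the
        edges that put a word of price less than $H$ in a free block,
        and join the results in parallel.
    \end{IEEEproof}

\subsection{The search}

    Let $Q_k$ be the sum of $P(x)$ over all $x \in \mathcal B$ of price
    greater than $k$.  Because $\mathcal B$ is a product set, dynamic
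    programming over the running price computes $Q_k$ in $2^{O(m)}$
    time.

    Rank the codewords of $C'$ by decreasing likelihood, breaking ties
    lexicographically.  For tasks (a) and (b), set $\ell \coloneqq 1$.
    The search has stages $k = 0, 1, 2, \dotsc$.  Stage $k$ builds the
    trellis of Lemma~\ref{lem:cheap} and drops the edges of likelihood
    zero.  It finds the best $\min(\ell, 2^k)$ paths, or all paths if
    there are fewer, with the list Viterbi algorithm \cite{SeS94}.  It
    then \emph{confirms} those that have $P(x) > Q_k$.  The stage takes
    $2^{O(m+k)}$ time.

    A codeword of price greater than $k$ has likelihood at most $Q_k$.
    So the confirmed words are an initial segment of the true ranking.
    We stop when $\ell$ words are confirmed, or when $Q_k = 0$ and $2^k
    \geqslant \ell$.  This solves (a) and (c) for every possible output.

    For (b), let $k$ be the first stage that confirms a word, say $x^*$.
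    Consider the union of
    \[
        \{ x \in C' : \text{price} \leqslant k \}
        \quad\text{and}\quad
        \{ x \in \mathcal B : \text{price} > k \}.
    \]
    Give each word the weight $P(x)^\beta$.  We can total and sample the
    first set on the trellis, and the second by dynamic programming.  So
    we can draw from the union with probability proportional to weight.
    Report the result if it lies in $C'$, and restart otherwise.  The
    union contains $C'$, so the reported law is exactly proportional to
    $f^\beta$.  The second set has weight at most $Q_k^\beta <
    P(x^*)^\beta$.  So each attempt succeeds with probability at least
    $1/2$.

\subsection{When does the search stop?}

    The decoder does not know $X$, but the analysis may use it.  Below,
    $\lambda$, $\mu$, $\xi$, and $\Pi$ are taken around $X$.

    \begin{lemma}                                       \label{lem:stop}
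        There is a number $\kappa = \kappa(N)$ with $n^{\Omega(1)}
        \leqslant \kappa \leqslant m$ such that the search confirms
        either $X$ or $\ell$ words no later than stage
        \[ k^* \coloneqq \lceil (\log\Pi) / \kappa \rceil. \]
    \end{lemma}

    \begin{IEEEproof}
        We first compare prices with Hamming weights.  List $B_2$ by
        increasing weight as $b_1 = 0, b_2, b_3, \dotsc$.  We claim
        that, for some constant $0 < c' < 1$,
        \begin{equation}
            p(\rho) \leqslant m^{-c'} |b_\rho| \quad\text{for all } \rho.
            \label{ine:price}
        \end{equation}
        This is clear for $\rho = 1$.  If $|b_\rho| > m^{0.95}$, it
        follows from $p(\rho) \leqslant H$.  In the remaining case, note
        that $B_2 \subseteq \RM(\log m, w_2)$ and $w_2 = (1/2 - o(1))
        \log m$.  So Lemma~\ref{lem:light} gives $\log\rho \leqslant
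        m^{-c} |b_\rho|$.  Also $|b_\rho| \geqslant d_2$, so
        \eqref{for:sizes} gives $n + 2 \leqslant m^{-1/5} |b_\rho|$.
        Together these prove \eqref{ine:price}.

        Put $\kappa \coloneqq m^{c'} / (M_0 M_1)$.  A child of a block
        has length $M_0 M_1$, so $b_\rho$ is nonzero on at least $\kappa
        p(\rho)$ children.  By Lemma~\ref{lem:envelope}, in each block
        $j$ we have $2^{\kappa p(\rho)} \lambda(b_\rho) \leqslant
        \mu_j(b_\rho)$ for $\rho \geqslant 2$.  The decoder gives the
        lowest prices to the largest likelihoods.  So the rearrangement
        inequality yields
        \begin{align*}
            \sum_{b \in B_2} 2^{\kappa p_j(b)} P_j(b)
            &\leqslant \sum_\rho 2^{\kappa p(\rho)} P_j(X_j + b_\rho)
            \\&\leqslant (1 + \xi_j) P_j(X_j).
        \end{align*}
        Multiply over $j$ and keep only the words of price at least $k +
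        1$.  The result is
        \[ Q_k \leqslant 2^{-\kappa(k+1)} \, \Pi \, P(X). \]
        In particular, $Q_{k^*} < P(X)$.  So $X$ and all codewords
        ranked before it have price at most $k^*$ and likelihood above
        $Q_{k^*}$.

        It remains to show that $\min(\ell, L) \leqslant 2^{k^*}$, where
        $L$ is the rank of $X$.  Suppose that $z \in C'$ is nonzero on
        $s \geqslant 1$ blocks and that $\lambda(z) \geqslant 1$.  On
        level $3$, Lemma~\ref{lem:envelope} gives $2^s \leqslant \mu(z)
        \leqslant \Pi$.  Hence, for $z \in C'$,
        \begin{equation}
            P(X + z) \geqslant P(X) \implies
            |z| \leqslant \omega \coloneqq m \log\Pi.
            \label{ine:rival}
        \end{equation}
        If $\omega \leqslant N^{1-\varepsilon/2}$, Lemma~\ref{lem:light}
        gives $\log L \leqslant \omega N^{-\Omega(1)}$.  If not, then
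        $\log\ell \leqslant N^{1-\varepsilon} \leqslant \omega
        N^{-\varepsilon/2}$.  Both bounds are at most $(\log\Pi) /
        \kappa$, because $m\kappa = N^{o(1)}$.
    \end{IEEEproof}

\subsection{Adding up the costs}

    \begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
        Lemma~\ref{lem:sandwich} bounds $|\mathcal A \setminus \mathcal
        I|$.  Each algorithm begins by testing whether $y$ is easy.  If
        it is, then (a) returns $\hat x$, (b) runs the sampler of
        Lemma~\ref{lem:easy}, and (c) prints $\hat x$ before running the
        search for the rest of the list.  If it is not, all three run
        the search.  We have seen that every branch is exact.

        Given $y$, the number of attempts of either sampler is geometric
        with success rate at least $1/2$, so its $q$th moment is $O(1)$.
        Outside $\mathcal E$, the clock stops before any search begins.
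        On $\mathcal E$, Lemma~\ref{lem:stop} shows that the search
        until the clock stops, and each attempt after it, take time at
        most
        \[ 2^{O(m+k^*)} = 2^{O(m)} \, \Pi^{O(1/\kappa)}. \]
        By Cauchy--Schwarz,
        \begin{multline*}
            \E[T^q] \leqslant O\bigl( (N \log N)^q \bigr)
            \\ + 2^{O(m)} \Prob(\mathcal E)^{1/2}
            \bigl( \E \Pi^{O(q/\kappa)} \bigr)^{1/2}.
        \end{multline*}
        We have $\kappa \geqslant n^{\Omega(1)}$ and $\theta \geqslant
        1/\log n$.  So the exponent $O(q/\kappa)$ is at most $\theta$,
        and Lemma~\ref{lem:moment} bounds the last factor by $\sqrt e$.
        Finally, $m = n^{4+o(1)}$, whereas $\Prob(\mathcal E) \leqslant
        2^{-N^{1/2-o(1)}}$.  So the second term tends to zero.
    \end{IEEEproof}

    \begin{IEEEproof}[Proof of Proposition~\ref{pro:error}]
        The ML decoder is correct outside $\mathcal E$, which proves the
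        first bound.  For the second, we intersect the polar code with a
        BCH code, as in \cite{TrM16}.  Require the first $N - 1$ bits to
        lie in the BCH code of designed distance $d \coloneqq \lfloor
        N^{1-\varepsilon}/n \rfloor$.  This is a CRC of at most $nd$
        bits.  Since $C$ has no word of weight $1$, the code $C'$ has
        distance at least $d$.  By \eqref{ine:rival}, an ML error
        implies $m \log\Pi \geqslant d$.  By Lemma~\ref{lem:moment},
        this has probability at most $e \, 2^{-\theta d/m} =
        2^{-N^{1-\varepsilon-o(1)}}$.
    \end{IEEEproof}

\section{Conclusion}

    At every fixed rate below capacity, freezing $o(N)$ more bits lets a
    polar code be sampled and ML-decoded exactly, with an expected cost
    of the same order as SC.  The cutoff rate is no barrier.

    The result is asymptotic.  The trimmed fraction vanishes very
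    slowly, and our estimates apply only at lengths far beyond practical
    ones.  We do not know whether trimming can be avoided, whether the
    gap to capacity can shrink polynomially in $N$, or whether the warm
    agents ($\beta < 1$) proposed in \cite{WaG24} can sample $f^\beta$
    exactly at the same cost.

\begin{thebibliography}{99}

\bibitem{Ari09}
E.~Ar\i kan, ``Channel polarization: A method for constructing
capacity-achieving codes for symmetric binary-input memoryless
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

\bibitem{TaV15}
I.~Tal and A.~Vardy, ``List decoding of polar codes,'' \emph{IEEE Trans.
Inf. Theory}, vol.~61, no.~5, 2015.

\bibitem{WaG24}
H.-P. Wang and V.~Guruswami, ``Successive cancellation sampling decoder:
An attempt to analyze list decoding theoretically,'' arXiv preprint,
May 2024.

\bibitem{FVY21}
A.~Fazeli, A.~Vardy, and H.~Yao, ``List decoding of polar codes: How
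large should the list be to achieve ML decoding?'' in \emph{Proc. IEEE
ISIT}, 2021.

\bibitem{CoP22}
M.~C. Co\c{s}kun and H.~D. Pfister, ``An information-theoretic
perspective on successive cancellation list decoding and polar code
design,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~9, 2022.

\bibitem{YuC21}
P.~Yuan and M.~C. Co\c{s}kun, ``Complexity-adaptive maximum-likelihood
decoding of modified $G_N$-coset codes,'' arXiv:2105.04048, 2021.

\bibitem{HWH26}
J.~Hwang, B.-S. Won, and U.~Hwang, ``Certified adaptive list decoding
for error-correcting codes,'' arXiv:2610.27805, 2026.

\bibitem{FeS05}
J.~Feldman and C.~Stein, ``LP decoding achieves capacity,'' in
\emph{Proc. ACM-SIAM SODA}, 2005.

\bibitem{XuH07}
W.~Xu and B.~Hassibi, ``On the complexity of exact maximum-likelihood
decoding for asymptotically good low density parity check codes,''
arXiv:cs/0702147, 2007.

\bibitem{JaB67}
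I.~M. Jacobs and E.~R. Berlekamp, ``A lower bound to the distribution of
computation for sequential decoding,'' \emph{IEEE Trans. Inf. Theory},
vol.~13, no.~2, 1967.

\bibitem{GNSW13}
Y.~Geng, C.~Nair, S.~Shamai, and Z.~V. Wang, ``On broadcast channels
with binary inputs and symmetric outputs,'' \emph{IEEE Trans. Inf.
Theory}, vol.~59, no.~11, 2013.

\bibitem{ArT09}
E.~Ar\i kan and E.~Telatar, ``On the rate of channel polarization,'' in
\emph{Proc. IEEE ISIT}, 2009.

\bibitem{HMTU13}
S.~H. Hassani, R.~Mori, T.~Tanaka, and R.~L. Urbanke, ``Rate-dependent
analysis of the asymptotic behavior of channel polarization,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, 2013.

\bibitem{Gal65}
R.~G. Gallager, ``A simple derivation of the coding theorem and some
applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, 1965.

\bibitem{Eli54}
P.~Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group Inf.
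Theory}, vol.~4, no.~4, 1954.

\bibitem{ScB95}
G.~Schnabl and M.~Bossert, ``Soft-decision decoding of Reed--Muller
codes as generalized multiple concatenated codes,'' \emph{IEEE Trans.
Inf. Theory}, vol.~41, no.~1, 1995.

\bibitem{KLP12}
T.~Kaufman, S.~Lovett, and E.~Porat, ``Weight distribution and
list-decoding size of Reed--Muller codes,'' \emph{IEEE Trans. Inf.
Theory}, vol.~58, no.~5, 2012.

\bibitem{NiW15}
Z.~Nie and A.~Y. Wang, ``Hilbert functions and the finite degree Zariski
closure in finite field combinatorial geometry,'' \emph{J. Combin.
Theory Ser. A}, vol.~134, 2015.

\bibitem{SeS94}
N.~Seshadri and C.-E.~W. Sundberg, ``List Viterbi decoding algorithms
with applications,'' \emph{IEEE Trans. Commun.}, vol.~42, 1994.

\bibitem{TrM16}
P.~Trifonov and V.~Miloslavskaya, ``Polar subcodes,'' \emph{IEEE J. Sel.
Areas Commun.}, vol.~34, no.~2, 2016.

\end{thebibliography}

\end{document}
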